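# Opinion Formation with One Arbitrary No-Regret Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotakis, Kandiros, Kontonis and Skoulakis showed that Follow the Leader (FTL) reaches the Friedkin–Johnsen equilibrium when each agent hears one random neighbor per round. The rate is $\widetilde O(t^{-\min(\rho,1/2)})$, where $\rho$ is the least self-confidence. We ask how far this can be improved when one *free* agent is known only to have logarithmic regret.

On undirected networks FTL keeps its exponent. On a directed network of 23 agents with small self-confidence, the free agent can, with high probability, hold all opinions near $1$ although the equilibrium is near $0$.

Our main result is that the dependence on $\rho$ cannot be removed. For two agents and small $\rho$, every deterministic rule with regret $O(t^a)$, $a<1$ fixed, has a free partner against whom its exponent is $O(\sqrt\rho\log(1/\rho))$.

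If the other agents need no regret guarantee, the best exponent valid for all instances is exactly $1/4$. The rule approaching it knows who is free, its own meeting probabilities, and one global parameter.

## 1 Introduction

In the model of Friedkin and Johnsen [FJ90], each agent balances a private opinion against the opinions of her neighbors. The resting point $x^*$ is the Nash equilibrium of a game with quadratic costs [BKO11]. Fotakis et al. [FKKS] study a version in which an agent hears just one random neighbor per round. They prove that FTL has logarithmic regret and converges at rate $\widetilde O(t^{-\min(\rho,1/2)})$. They also rule out the rate $t^{-1-c}$ for rules that see only opinions, and obtain a superpolynomial rate for agents who know their meeting probabilities.

### 1.1 Motivation and our setting

The case for FTL is that it has no regret. The same case can be made for many other rules, so selfish agents have no reason to all pick the same one. Call an agent *free* if all we know about her rule is a regret bound.

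*Question 1.* Does FTL still lead to $x^*$ when one agent is free?

If everybody agrees on a rule, the exponent $\rho$ is easy to improve: a larger step size gives exponent $1/2$ and keeps the regret logarithmic (see Section 1.3).

*Question 2.* Can any rule remove $\rho$ from the exponent when one agent is free?

### 1.2 Contribution

The answer to Question 1 is yes on undirected networks (Section 3) and no on directed ones (Section 4).

In Section 5 we answer Question 2 negatively for all deterministic rules with regret $O(t^a)$, $a<1$. The instance has two agents and no randomness, so the obstacle is not sampling. It is that a free agent earns negative regret while opinions move, and can spend it on concealing her internal opinion.

In Sections 6 and 7 we drop the regret requirement on the other agents and let them know the network and who is free. Logarithmic regret suggests an error of about $t^{-1/2}$, but the optimal worst-case exponent turns out to be $1/4$.

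### 1.3 Related Work

FTL in this game is synchronous temporal difference learning with step $1/t$. A step of order $1/(\rho t)$ gives the rate $\widetilde O(t^{-1/2})$ [Wai19, LCC+21], with logarithmic regret by the analysis of [HAK07]. Jordan, Lin and Zhou [JLZ23] obtain nearly optimal regret and convergence together in strongly monotone games. These results prescribe every player's algorithm.

Exploiting no-regret learners is studied in [DSS19], and exploiting fictitious play in [VKGV21], without a regret constraint on the exploiter. Brown, Schneider and Vodrahalli [BSV23] constrain both players of a finite game. Like them, we use the standard device of following a script with a no-regret fallback. Feeding false preferences to a learner appears in [KN22], and misreported internal opinions in [JP25].

Closest to our lower bounds is the work of Zhang, Ma and Mazumdar [ZMM25], where a no-regret learner hides her payoffs and so prevents steering to a Stackelberg outcome of a bimatrix game (see also [AHPY24]). Here the target is a unique Nash equilibrium, which can be reached, and we bound the rate. We know of no earlier bounds of this kind.

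## 2 Our Results and Techniques

**Definition 1 ([FKKS]).** An instance $(P,s,\alpha)$ on agents $0,\dots,n-1$ consists of a stochastic matrix $P$ with zero diagonal, $s\in[0,1]^n$ and $\alpha\in(0,1]^n$. In round $t\ge0$ agent $i$ expresses $x_i(t)\in[0,1]$. She then meets an independently drawn neighbor $W_i^t$, equal to $j$ with probability $p_{ij}$, hears that neighbor's opinion, and pays
$$(1-\alpha_i)(x_i(t)-x_{W_i^t}(t))^2+\alpha_i(x_i(t)-s_i)^2 .$$

Put $\rho=\min_i\alpha_i$ and $Q_{ij}=(1-\alpha_i)p_{ij}$. The equilibrium solves $x_i^*=\alpha_is_i+(Qx^*)_i$. The instance is *undirected* if $\pi_iQ_{ij}=\pi_jQ_{ji}$ for some positive probability vector $\pi$. This holds whenever the influence weights are symmetric.

For a sequence $a$, let $\bar a(t)$, $|a|_t$ and $\mathrm{sd}_t(a)$ be the mean, root mean square and standard deviation of $a(0),\dots,a(t-1)$. The quantity $V_t(a)=t\,\mathrm{sd}_t(a)^2$ satisfies
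$$V_{t+1}(a)-V_t(a)=\tfrac{t}{t+1}(a(t)-\bar a(t))^2=t(t+1)(\bar a(t+1)-\bar a(t))^2.\tag{1}$$
Let $z_i(t)=\alpha_is_i+(1-\alpha_i)x_{W_i^t}(t)$. The cost of expressing $x$ is $(x-z_i(t))^2$ plus a term independent of $x$. The regret after $t$ rounds is therefore
$$R_i(t)=t\,|x_i-z_i|_t^2-V_t(z_i).\tag{2}$$
FTL plays $x_i(0)=s_i$ and $x_i(t)=\bar z_i(t)$.

**Definition 2.** A rule is *opinion dependent* if it is a deterministic function of $s_i$, $\alpha_i$ and the opinions heard. A rule *has regret* $R(t)$ if $R_i(t)\le R(t)$ for all $t\ge1$, whatever is heard. The *error* of a dynamics is
$$\mathrm{err}(t)=\frac1t\sum_{\tau<t}\mathbf E\|x(\tau)-x^*\|_\infty .$$

We average because a regret bound says little about single rounds. A lower bound that excludes $\mathrm{err}(t)=O(t^{-\beta})$, with $\beta<1$, also excludes $\mathbf E\|x(t)-x^*\|_\infty=O(t^{-\beta})$. Constants in asymptotic statements about $t$ may depend on everything but $t$.

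**Theorem 1.** *Let the instance be undirected, let $0<\beta<\min(\rho,1/2)$, and let $S$ be a set of agents with $p_{ij}=0$ for all $i,j\in S$. If the agents in $S$ have regret $O(t^{1-2\beta})$ and the others use FTL, then $\mathrm{err}(t)=O(t^{-\beta})$.*

Symmetry cannot be dropped, even when $|S|=1$.

**Theorem 2.** *There is a matrix $P$ on 23 agents with the following property. For every small $\varepsilon>0$ there are $s,\alpha$ with $\|x^*\|_\infty\le\varepsilon$ and an opinion dependent rule for agent $0$ with regret $2\ln t+O(1)$ such that, if the others use FTL, then with probability at least $1-\varepsilon$, in all sufficiently late rounds:*

- *every opinion is at least $1-\varepsilon$;*
- *agent $0$ has negative regret and pays $O(\varepsilon)$ times her equilibrium cost.*

Our main theorem limits every attempt to improve Theorem 1 with another deterministic low-regret rule.

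**Theorem 3.** *Consider two agents who hear each other, with $\alpha_0=\alpha_1=\rho$ below a universal constant, and let $\beta=250\sqrt\rho\ln(1/\rho)$. Fix $s_1$ and an opinion dependent rule for agent $1$ with regret $O(t^{1-2\beta})$. Then there are $s_0$ and an opinion dependent rule for agent $0$ with regret $2\ln t+O(1)$ such that $\mathrm{err}(t)\ge t^{-\beta}/8$ for infinitely many $t$.*

On this network, the best exponent for deterministic rules with logarithmic regret thus lies between $\rho$ and $O(\sqrt\rho\log(1/\rho))$. We do not close this gap, and we have not optimized the constants.

For unrestricted rules our bounds match. Let $K=((I-Q)^{-1})_{00}=\sum_{r\ge0}(Q^r)_{00}$. For every irreducible $P$, recurrence gives $K\to\infty$ as $\max_i\alpha_i\to0$.

**Theorem 4.** *For every $\varepsilon\in(0,1/4)$ there is an opinion dependent rule for agent $0$, with regret $3+2\ln t$, such that the following holds. Fix $P,\alpha$ with $K\ge150\varepsilon^{-3/2}$, and fix $(s_i)_{i\ne0}$. Fix any strategies for the other agents, which may use these data, shared randomness, and all past opinions and meetings. Then for almost every $s_0$,*
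$$\limsup_{t\to\infty}t^{1/4+\varepsilon}\,\mathrm{err}(t)=\infty .$$

**Theorem 5.** *Let $\varepsilon\in(0,1/4)$. Suppose each agent $i\ne0$ knows $K$ and her row of $P$, and sees the index of each neighbor she meets. If these agents use Algorithm 2 and agent $0$ has regret $O(\sqrt t)$, then $\mathrm{err}(t)=O(t^{-1/4+\varepsilon})$ on every instance.*

We use three lemmas, proved in Appendix A. The first turns a script into a no-regret rule.

**Lemma 1.** *Let $C\ge0$. Modify any rule so that it switches permanently to FTL at the first $t\ge1$ with $R_i(t)>C+2\ln t$. The new rule has regret $C+1+2\ln t$.*

Write $u(t)=x(t)-x^*$ and $\xi_i(t)=z_i(t)-x_i^*-(Qu(t))_i$. We have $|\xi_i(t)|\le1$, and $\xi_i(t)$ has mean zero given everything before the meetings of round $t$. In particular $\mathbf E\,\bar\xi_i(t)^2\le1/t$.

**Lemma 2.** *If agent $i$ has regret $R(t)$, then for every random variable $c\in[-1,1]$,*
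$$\mathbf E\sum_{\tau<t}(u_i(\tau)-c)^2\le4\,\mathbf E\sum_{\tau<t}((Qu(\tau))_i-c)^2+2R(t)+4\sqrt{t\,\mathbf Ec^2}.$$

The third lemma drives both lower bounds. Write $y=x_0$. Agent $0$ *pretends* that her internal opinion is $\hat s(t)\in[0,1]$, and reacts somewhat faster than FTL. For $\zeta\in(0,1]$ she plays $y(0)=y(1)=0$ and, for $t\ge1$,
$$y(t+1)=y(t)+\frac{1+\zeta}{t+1}\big(z_0(t)+\delta(t)-y(t)\big),\qquad\delta(t)=\alpha_0(\hat s(t)-s_0).\tag{3}$$
The true $s_0$ cancels in $z_0(t)+\delta(t)$. Let $\Delta_t=\sum_{1\le\tau<t}\delta(\tau)^2$.

**Lemma 3.** *Under (3), $R_0(t)\le2+2\ln t+\frac4\zeta\Delta_t-\frac\zeta4V_t(y)$.*

So the variance of her own opinions pays for her pretence.

## 3 The Convergence Rate of FTL on Undirected Networks

The idea is to add the negative regret saved by $S$ to the potential of the game.

Use the inner product weighted by $\pi$, and put $\lambda=1-\min(\rho,1/2)$. Then $Q$ is self-adjoint with spectrum in $[-\lambda,\lambda]$. With $m=\bar u(t)$, define
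$$\phi(t)=\langle m,(I-Q)m\rangle\ge(1-\lambda)\|m\|^2,$$
$$\widetilde R(t)=\sum_{i\in S}\pi_i\Big[t\,|u_i-(Qu)_i|_t^2-V_t((Qu)_i)\Big],\qquad\Psi(t)=\lambda t\phi(t)-\widetilde R(t).$$

**Lemma 4.** *For $t\ge1$,*
$$\Psi(t+1)-\Psi(t)\le(2\lambda-1)\lambda\phi(t)+O\big(\|m\|\|\bar\xi(t)\|+\|\bar\xi(t)\|^2+1/t\big).$$

*Proof.* Let $v=u(t)-m$ and $g=(I-Q)m$. Split $v+g=u(t)-Qm$ as $q+r$, with $q$ supported on $S$ and $r$ outside $S$. For FTL agents, $r_i=\bar\xi_i(t)$.

For $i\in S$ we have $u_i(t)-(Qu(t))_i=q_i-(Qv)_i$. Hence (1) gives
$$\widetilde R(t+1)-\widetilde R(t)\ge\|q\|^2-2\langle q,Qv\rangle .$$
Since $\bar u(t+1)=m+v/(t+1)$, we obtain
$$\Psi(t+1)-\Psi(t)\le\lambda\phi(t)+B+\tfrac2{t+1},\qquad B=2\lambda\langle g,v\rangle-\|q\|^2+2\langle q,Qv\rangle .$$
Put $g'=g-r$, so that $v=q-g'$, and put $M=\lambda I-Q\succeq0$. We have $\langle q,r\rangle=0$, and $\langle q,Qq\rangle=0$ by the assumption on $S$. Therefore
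$$B=2\langle q,Mg'\rangle-\tfrac1\lambda\langle q,Mq\rangle-2\lambda\langle g,g'\rangle\le\lambda\langle g',Mg'\rangle-2\lambda\langle g,g'\rangle .$$
The right side equals $-\lambda\langle g,(2I-M)g\rangle+O(\|m\|\|r\|+\|r\|^2)$.

The concave function $\mu\mapsto(1-\mu)(2-\lambda+\mu)$ is at least $2(1-\lambda)$ at $\mu=\pm\lambda$, hence on the whole spectrum of $Q$. Thus $\langle g,(2I-M)g\rangle\ge2(1-\lambda)\phi(t)$. ∎

*Proof of Theorem 1.* Let $a_t=\lambda\mathbf E\phi(t)$ and fix a small $\kappa>0$. Lemma 4 and the AM–GM inequality give
$$\mathbf E\Psi(t)\le(2\lambda-1+\kappa)\sum_{1\le\tau<t}a_\tau+O(1+\ln t).$$
Expanding (2) shows that the $i$-th bracket in $\widetilde R(t)$ equals
$$R_i(t)+2\sum_{\tau<t}u_i(\tau)\xi_i(\tau)-2t(Qm)_i\bar\xi_i(t)-t\bar\xi_i(t)^2 .$$
Hence $\mathbf E\widetilde R(t)\le\kappa ta_t+O(t^{1-2\beta})$. Adding the two estimates,
$$ta_t\le\frac{2\lambda-1+\kappa}{1-\kappa}\sum_{1\le\tau<t}a_\tau+O(t^{1-2\beta}).$$
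For small $\kappa$ the fraction is less than $1-2\beta$. Since $\sum_{1\le\tau<t}\tau^{-2\beta}\le t^{1-2\beta}/(1-2\beta)$, induction gives $a_t=O(t^{-2\beta})$.

For $i\notin S$ we have $u_i(t)=(Qm)_i+\bar\xi_i(t)$, so $\mathbf Eu_i(t)^2=O(t^{-2\beta})$. An agent $i\in S$ hears only such agents, so Lemma 2 with $c=0$ gives $\mathbf E|u_i|_t^2=O(t^{-2\beta})$. Cauchy–Schwarz finishes the proof. ∎

## 4 One Free Agent Can Capture a Directed Network

The free agent will oscillate slightly, and the network will return her oscillation with a lag that makes her a good forecaster. The resulting negative regret pays for a permanent bias.

Agent $0$ hears only agent $1$. Agent $1$ hears agent $0$ with probability $1-p$ and agent $2$ with probability $p$. Agent $j\in\{2,\dots,21\}$ hears only $j+1$, and agent $22$ hears only $0$. Put
$$H(w)=(1-p)w+pw^{22},\qquad\omega=\tan(\pi/14),\qquad\chi=1/(1+\mathrm i\omega).$$
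The running mean of $t^{\mathrm i\omega}$ is $\chi t^{\mathrm i\omega}+o(1)$.

**Lemma 5.** *There are $p,\theta\in(0,1)$ with $1-H(\chi)=\theta(1-\chi)H(\chi)$.*

*Proof.* Since $\chi=\cos(\pi/14)e^{-\mathrm i\pi/14}$, we have $\chi^{21}=\mathrm ic$, where
$$c=\cos^{21}(\pi/14)>0.97^{21}>1/2>2\omega .$$
Let $p(\Gamma)=\omega^2/(1+c\Gamma\omega)$ and $f(\Gamma)=\Gamma-2+p(\Gamma)(c/\omega-\Gamma)$. Then $f(1)<0<f(2)$. Take a root $\Gamma\in(1,2)$ and set $p=p(\Gamma)$. Comparing real and imaginary parts gives
$$(1-p+\mathrm ipc)(1+\mathrm i\Gamma\omega)=(1+\mathrm i\omega)^2 .$$
Thus $1/H(\chi)=(1+\mathrm i\Gamma\omega)\chi=1+(\Gamma-1)(1-\chi)$. Take $\theta=\Gamma-1$. ∎

*Proof of Theorem 2.* Let $s_0=1$ and $\alpha_0=\varepsilon^3$. For $j\ge1$ let $s_j=0$ and $\alpha_j=\varepsilon^2$, and put $\gamma=1-\varepsilon^2$. Then $x_j^*\le\gamma x_0^*$ for $j\ge1$, so $x_0^*\le\varepsilon^3+\gamma x_0^*$. Hence $\|x^*\|_\infty\le\varepsilon$, and agent $0$ pays at least $\varepsilon^3(1-\varepsilon)^2$ at equilibrium.

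Let $A=\Lambda\varepsilon^2$, with a universal constant $\Lambda$ chosen below. Consider the script
$$y(0)=1,\qquad y(t)=1-A+A\,\mathrm{Re}\,t^{\mathrm i\omega}.$$
The other agents play $x_j(t)=\gamma\sum_lp_{jl}\bar x_l(t)+\bar\xi_j(t)$, and $\bar\xi(t)\to0$ almost surely. Working back from agent $22$, almost surely
$$x_j(t)=(1-A)H_j(\gamma)+A\,\mathrm{Re}\big(H_j(\gamma\chi)t^{\mathrm i\omega}\big)+o(1),$$
where $H_j(w)=w^{23-j}$ for $j\ge2$ and $H_1=H$. So eventually all opinions are $1-O(\varepsilon^2)$, and agent $0$ pays $O(\varepsilon^4)$ per round.

To bound her regret, put
$$\tilde z(t)=1-A+A\,\mathrm{Re}\big(H(\chi)t^{\mathrm i\omega}\big),\qquad e(t)=\mathrm{Re}\big((1-\chi)H(\chi)t^{\mathrm i\omega}\big).$$
Since $|H'|\le22$ on the unit disc, $|z_0(t)-\tilde z(t)|\le23\varepsilon^2+o(1)$. Lemma 5 gives $y-\tilde z=\theta Ae$. Also, $\tilde z(t)$ exceeds its running mean by $Ae(t)+o(1)$, so (1) gives $\mathrm{sd}_t(\tilde z)=A|e|_t+o(1)$. Finally,
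$$\liminf_t|e|_t^2\ge c_0^2:=\tfrac12|(1-\chi)H(\chi)|^2\big(1-|1+2\mathrm i\omega|^{-1}\big)>0 .$$
With $\Lambda=47/((1-\theta)c_0)$ we get
$$\mathrm{sd}_t(z_0)-|y-z_0|_t\ge(1-\theta)Ac_0-46\varepsilon^2-o(1)=\varepsilon^2-o(1).$$
By (2), $R_0(t)\to-\infty$ almost surely. Choose $C$ with $\mathbf P[\sup_tR_0(t)>C]\le\varepsilon$ and apply Lemma 1. With probability at least $1-\varepsilon$ the switch never occurs. ∎

## 5 Lower Bound for No-Regret Rules

Agent $0$ reveals one more digit of $s_0$ only when opinions have almost stopped moving. The regret bound of agent $1$ then has two effects. Opinions cannot pick up speed quickly, so the error persists. They also cannot stand still, and their motion pays for hiding the remaining digits.

Let $\zeta=\sqrt\rho$ and $\gamma=1-\rho$, with $\rho$ sufficiently small throughout. Choose an integer $L$ with $\frac1{250\zeta}\le\ln L\le\frac1{202\zeta}$. Then $L^\beta\ge1/\rho$ and $L\rho^2\ge2$.

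Let $R(t)\ge0$ be the regret bound of agent $1$. Since $R(t)=O(t^{1-2\beta})$ and $\beta<1/2$, there is $t_0\ge1$ such that
$$(R(t)+2+2\ln t)/t\le\rho^{2k+2}\quad\text{for all }k\ge1,\ t\ge t_0L^{k-1}.\tag{4}$$

**The script.** Agent $0$ follows (3). Write $\sigma_t=\mathrm{sd}_t(y)$. We construct nested closed intervals $J_k$ of length $\rho^k$, starting from $J_0=[0,1]$ and $T_0=1$.

- In *phase $k$*, the rounds $T_k\le t<T_{k+1}$, she uses $\hat s(t)=\min J_k$.
- $T_{k+1}$ is the first $t\ge\max(LT_k,t_0)$ with $\sigma_t\le10\zeta\rho^k$. If there is none, the phase lasts forever.
- $J_{k+1}\subset J_k$ is chosen so that $|\bar y(T_{k+1})-x_0^*|\ge\rho^k/8$ for every $s_0\in J_{k+1}$.

The last choice is possible because $x_0^*$ is affine in $s_0$ with slope $1/(2-\rho)\in[1/2,1]$. One endpoint of $J_k$ gives distance at least $\rho^k/4$, and we take the subinterval at that end.

Agent $1$ is deterministic, so this defines the whole play without reference to $s_0$. Now fix $s_0$ in all the $J_k$, and let $D_t=|\bar y(t)-x_0^*|$.

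Phase $j$ adds at most $\rho^{2j+2}T_{j+1}$ to $\Delta$, and these numbers at least double with $j$. Hence for $k\ge1$ and $T_k\le t\le T_{k+1}$,
$$\Delta_t\le3\rho^{2k+2}\max(t,T_k/\rho^2).\tag{5}$$

Let $r_i=\sqrt{\max(R_i(t),0)/t}$. By (2), $|x_1-z_1|_t\le\sigma_t+r_1$. It follows that $\mathrm{sd}_t(x_1)\le2\sigma_t+r_1$, and then that $|y-z_0|_t\le2\sigma_t+r_1+r_0$. Passing to means,
$$|\bar u_1(t)-\gamma\bar u_0(t)|\le\sigma_t+r_1,\qquad|\bar u_0(t)-\gamma\bar u_1(t)|\le2\sigma_t+r_1+r_0.\tag{6}$$

**Lemma 6.** *If $k\ge1$ and $T_k\le t\le LT_k$, then $D_t\ge\rho^{k-1}/16$.*

*Proof.* Let $D=D_{T_k}\ge\rho^{k-1}/8$, so that $\sigma_{T_k}\le80\zeta D$. Put $e(t)=y(t)-\bar y(t)$. We have $e(1)=0$ and $(t+1)e(t+1)-te(t)=(t+1)(y(t+1)-y(t))$. Thus (3) gives
$$te(t)=(1+\zeta)\sum_{\tau=1}^{t-1}\big(\gamma u_1(\tau)-u_0(\tau)+\delta(\tau)\big).$$
Write $\gamma\bar u_1-\bar u_0=\gamma(\bar u_1-\gamma\bar u_0)-(1-\gamma^2)\bar u_0$ and use (6):
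$$|e(t)|\le(1+\zeta)\big(\sigma_t+2\rho D_t+r_1+\sqrt{\Delta_t/t}+1/t\big).$$
By (4) and (5), the last three terms sum to at most $2\rho^k\le16\zeta^2D$.

We show by induction on $t\in[T_k,LT_k]$ that
$$\sigma_t\le100\zeta D\quad\text{and}\quad|\bar y(t)-\bar y(T_k)|\le D/2 .$$
At each time $\tau$ where both hold,
$$|e(\tau)|\le(1+\zeta)(\sigma_\tau+20\zeta^2D)\le\sigma_\tau+140\zeta^2D\le101\zeta D .$$
By (1), it follows that
$$\sigma_{\tau+1}^2-\sigma_\tau^2\le\frac{e(\tau)^2-\sigma_\tau^2}{\tau+1}\le\frac{140\cdot201\,\zeta^3D^2}{\tau+1},\qquad|\bar y(\tau+1)-\bar y(\tau)|\le\frac{101\zeta D}{\tau+1}.$$
Sum over $T_k\le\tau<t$, using $\sum1/(\tau+1)\le\ln L\le1/(202\zeta)$. We get $\sigma_t^2\le6540\zeta^2D^2$ and $|\bar y(t)-\bar y(T_k)|\le D/2$. This completes the induction and gives $D_t\ge D/2$. ∎

**Lemma 7.** *If $k\ge1$ and $T_k/\rho^2\le t<T_{k+1}$, then $\sigma_t>10\zeta\rho^k$.*

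*Proof.* For $t\ge LT_k$ this follows from the definition of $T_{k+1}$. For smaller $t$, Lemma 6 and (6) give
$$\rho^k/16\le(1-\gamma^2)D_t\le3\sigma_t+2r_1+r_0 .$$
Here $r_1\le\rho^{k+1}$ by (4). Lemma 3, (4) and (5) give $r_0^2\le13\rho^{2k+2}/\zeta$. So $\sigma_t\ge\rho^k(1/48-O(\rho^{3/4}))>10\zeta\rho^k$. ∎

*Proof of Theorem 3.* Let $t$ be in phase $k$.

- If $k\ge1$ and $t\ge T_k/\rho^2$, Lemma 7 gives $V_t(y)\ge100\zeta^2\rho^{2k}t$.
- If $k\ge2$ and $t<T_k/\rho^2$, Lemma 7 at time $T_k-1$ gives $V_t(y)\ge V_{T_k-1}(y)\ge50\zeta^2\rho^{2k-2}T_k$.

In both cases (5) yields $\Delta_t\le\frac3{50}\zeta^2V_t(y)\le\frac{\zeta^2}{16}V_t(y)$. If phase $0$ never ends, the same holds for large $t$, because $\Delta_t\le\rho^2t$ and $V_t(y)\ge100\zeta^2t$.

These cases cover all but finitely many $t$. By Lemma 3, $R_0(t)\le C+2\ln t$ along the play, for some $C\ge0$. Lemma 1 turns the fixed sequence $y$ into a rule with regret $C+1+2\ln t$ that produces the same play.

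If every phase ends, then $\mathrm{err}(T_k)\ge D_{T_k}\ge\rho^{k-1}/8\ge T_k^{-\beta}/8$ for all $k\ge1$. Otherwise $\mathrm{err}(t)\ge\sigma_t^2$ is eventually bounded away from zero. ∎

## 6 Lower Bound for Arbitrary Rules

Agents with no regret constraint can stand still until many digits of $s_0$ have leaked. They must then make a large move, which restores the free agent's budget. We track this exchange with a potential. As in the lower bound of [FKKS], we draw the hidden parameter at random in order to obtain one fixed hard instance.

Let $\eta=\varepsilon/2$, $\ell_k=4\alpha_02^{-k}/\sqrt\eta$ and $s_0^{(k)}=2^{-k}\lfloor2^ks_0\rfloor$.

> **Algorithm 1** (agent $0$). Set $k_0=0$ and follow (3) with $\zeta=1$. In round $t\ge1$:
> 1. Compute $G_t=1+\sum_{\tau=1}^{t-1}\tau^\eta\,(V_{\tau+1}(y)-V_\tau(y))$.
> 2. Let $k_t$ be the least $k\ge k_{t-1}$ with $\ell_k^2\,t^{1+\eta}\le G_t$.
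> 3. Use $\hat s(t)=s_0^{(k_t)}$.

We have $\delta(t)^2\le\frac\eta{16}G_tt^{-1-\eta}$. Since $\sum_{t\ge1}t^{-1-\eta}\le2/\eta$ and $\sum_{t>\tau}t^{-1-\eta}\le\tau^{-\eta}/\eta$, exchanging sums gives $\Delta_t\le(2+V_t(y))/16$. By Lemma 3, Algorithm 1 has regret $3+2\ln t$.

In this section let $T_k=\min\{t:k_t>k\}$. When $T_k$ is finite, put $F_k=G_{T_k}$ and $D_k=|\bar y(T_k)-x_0^*|$. Step 2 gives
$$1\le F_k<\ell_k^2T_k^{1+\eta}.\tag{7}$$

**Lemma 8.** *If $T_{k+1}<\infty$, then $F_kD_k^2\le F_{k+1}(D_{k+1}^2+\ell_k^2)$.*

*Proof.* By (1), Cauchy–Schwarz and (7),
$$(\bar y(T_{k+1})-\bar y(T_k))^2\le(F_{k+1}-F_k)\sum_{\tau\ge T_k}\frac1{\tau^{1+\eta}(\tau+1)}\le\frac{F_{k+1}-F_k}{T_k^{1+\eta}}\le\ell_k^2\Big(\frac{F_{k+1}}{F_k}-1\Big).$$
So $D_k\le D_{k+1}+\ell_k\sqrt{F_{k+1}/F_k-1}$. Apply Cauchy–Schwarz once more. ∎

*Proof of Theorem 4.* Draw $s_0$ uniformly from $[0,1)$ and let $\beta=(1+7\eta)/4<1/4+\varepsilon$. We claim that almost surely
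$$\limsup_t t^\beta|\bar y(t)-x_0^*|>0.\tag{8}$$

Let $\mathcal F_k$ be generated by $s_0^{(k)}$, all meetings, and all randomness of the other agents. The time $T_k$ and the play up to it are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the number $x_0^*$ is uniform on an interval of length $K\alpha_02^{-k}$. So on the event $T_k=\infty$, almost surely $\bar y(t)\not\to x_0^*$, and (8) holds.

Define $X_k=\ln(1+\ell_{k-1}^2/D_k^2)$ for $k\ge1$, with $X_k=0$ if $T_k=\infty$. Since $\int_{\mathbb R}\ln(1+\ell^2/x^2)\,dx=2\pi\ell$,
$$\mathbf E[X_k\mid\mathcal F_k]\le\frac{2\pi\ell_{k-1}}{K\alpha_02^{-k}}=\frac{16\pi}{K\sqrt\eta}=:\eta'<\eta .$$
Let $Y=\liminf_k\frac1k\sum_{j=1}^kX_j$. Finitely many terms do not affect $Y$, so Fatou's lemma gives $\mathbf E[Y\mid\mathcal F_m]\le\eta'$ for every $m$. By Lévy's upward theorem, $Y\le\eta'$ almost surely.

Now work on the event that all $T_k$ are finite. Iterating Lemma 8, almost surely
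$$F_kD_k^2\ge F_0D_0^2\,e^{-\eta k}>0\quad\text{for infinitely many }k.\tag{9}$$
Moreover, $\mathbf P[T_k<\infty,\ D_k<2^{-k}e^{-\eta k}]=O(e^{-\eta k})$. By Borel–Cantelli, almost surely $\ell_k=O(D_ke^{\eta k})$. Then (7) gives $F_k=O(T_k^{1+\eta}D_k^2e^{2\eta k})$, and also $e^k\le4^k=O(T_k^2)$. Substituting in (9), for infinitely many $k$,
$$T_k^{1+\eta}D_k^4=\Omega(e^{-3\eta k})=\Omega(T_k^{-6\eta}).$$
Since $T_k\to\infty$, this proves (8).

By Fubini's theorem, (8) holds almost surely for almost every fixed $s_0$. Suppose that $\mathrm{err}(t)=O(t^{-1/4-\varepsilon})$ for such an $s_0$. Summing over dyadic blocks gives $\mathbf E\sum_{t\ge1}t^{\beta-1}|u_0(t)|<\infty$. Kronecker's lemma then gives $t^\beta\bar u_0(t)\to0$ almost surely, contradicting (8). ∎

## 7 An Update Rule with Exponent Approaching 1/4

The other agents run the asynchronous rule of [FKKS, Section 6] among themselves. They replace the opinion of agent $0$ by a proxy that stays fixed for a whole epoch, which forces her to reveal her best response to it. We claim no regret bound for this rule.

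Let $\Lambda=385K^2$ and fix an integer $g\ge\Lambda^{1/(4\varepsilon)}$. Epoch $k\ge0$ consists of the $N_k=(g-1)g^k$ rounds $g^k\le t<g^{k+1}$. Let $\Pi$ be the projection onto $[0,1]$.

> **Algorithm 2** (agent $i\ne0$). Keep a table $M_i$, initially zero.
> 1. Express $\alpha_is_i+\sum_jQ_{ij}M_i[j]$. On meeting $j\ne0$, store her opinion in $M_i[j]$.
> 2. If $p_{i0}>0$, keep $M_i[0]=v_i(k)$ throughout epoch $k$, where $v_i(0)=0$. At the end of the epoch compute
> $$Y_i(k)=\frac1{p_{i0}N_k}\sum_{t\text{ in epoch }k}x_0(t)\,\mathbf 1[W_i^t=0],$$
> $$v_i(k+1)=\begin{cases}\Pi\big(v_i(k)+K(Y_i(k)-v_i(k))\big)&k\text{ even},\\ \Pi(Y_i(k))&k\text{ odd}.\end{cases}$$

Even epochs end with a Newton step. Odd epochs keep the proxies of different agents together.

To make this precise, define $v(k)$ by the same recursion, with the true epoch mean $Y(k)$ of $x_0$ in place of $Y_i(k)$. The difference $Y_i(k)-Y(k)$ is an average of $N_k$ bounded martingale differences, and $v_i(k)$ is a Lipschitz function of the last two estimates only. Hence $\kappa_k=\max_i|v_i(k)-v(k)|$ satisfies $\mathbf E\kappa_k^2=O(g^{-k})$.

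Let $\psi_j=((I-Q)^{-1})_{j0}/K$. Then $\psi_0=1$, $(Q\psi)_j=\psi_j$ for $j\ne0$, and $h:=(Q\psi)_0=1-1/K$. The next two lemmas are proved in Appendix B.

**Lemma 9.** *There are random variables $Z(t_0,t)$ and a constant $c>0$, with $\mathbf EZ(t_0,t)^2=O(e^{-c(t-t_0)})$, such that the following holds. Whenever all proxies stay within $\delta$ of some $v\in[0,1]$ in rounds $t_0,\dots,t$,*
$$|u_j(t)-\psi_j(v-x_0^*)|\le\max(\delta,Z(t_0,t))\quad\text{for all }j\ne0 .$$

**Lemma 10.** *Let $a_k,b_k\ge0$ satisfy $a_0\le1$ and*
$$b_k\le16\sum_{r=1}^kg^{-r}(a_{k-r}+a_k)+C_1g^{-k/2}.\tag{10}$$
*Suppose $a_{k+1}\le K^2b_k$ for even $k$, and $a_{k+1}\le2a_k+2b_k$ for odd $k$. Then $a_k=O((\Lambda/g)^{k/2})$.*

*Proof of Theorem 5.* Put $d_k=v(k)-x_0^*$, $a_k=\mathbf Ed_k^2$ and $b_k=\mathbf E(Y(k)-x_0^*-hd_k)^2$. Lemma 9 with $t_0=g^k$, $v=v(k)$ and $\delta=\kappa_k$ gives
$$\sum_{t\text{ in epoch }k}\mathbf E\big((Qu(t))_0-hd_k\big)^2=O(1).$$
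Apply Lemma 2 at time $g^{k+1}$ with $c=hd_k$. With Jensen's inequality on epoch $k$, it gives
$$N_kb_k\le8\sum_{j<k}N_j\,\mathbf E(d_j-d_k)^2+O(g^{k/2}),$$
which implies (10).

For even $k$,
$$v(k)+K(Y(k)-v(k))-x_0^*=K(Y(k)-x_0^*-hd_k),$$
so $a_{k+1}\le K^2b_k$. For odd $k$ we have $|d_{k+1}|\le|Y(k)-x_0^*|$, so $a_{k+1}\le2a_k+2b_k$. Lemma 10 and the choice of $g$ yield $a_k=O(g^{k(2\varepsilon-1/2)})$.

For $t$ in epoch $k\ge1$, apply Lemma 9 with $t_0=g^{k-1}$, $v=x_0^*$ and $\delta=\max_{j\in\{k-1,k\}}(|d_j|+\kappa_j)$. This gives $\mathbf Eu_i(t)^2=O(t^{2\varepsilon-1/2})$ for $i\ne0$. Lemma 2 with $c=0$ gives the same bound for $\mathbf E|u_0|_t^2$, and Cauchy–Schwarz completes the proof. ∎

## A Regret Estimates

*Proof of Lemma 1.* By (1) and (2), any round adds at most $1$ to the regret. A round $t\ge1$ played by FTL adds
$$\frac{(z_i(t)-\bar z_i(t))^2}{t+1}\le\ln(t+1)-\ln t .$$
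So the bound holds up to the switch and is preserved afterwards. ∎

*Proof of Lemma 2.* We have $V_t(z_i)\le\sum_{\tau<t}(z_i-x_i^*-c)^2$. Omitting the argument $\tau$,
$$R(t)\ge\sum_{\tau<t}\Big[(u_i-c)^2-2(u_i-c)\big((Qu)_i-c+\xi_i\big)\Big]\ge\sum_{\tau<t}\Big[\tfrac12(u_i-c)^2-2((Qu)_i-c)^2-2(u_i-c)\xi_i\Big].$$
Take expectations, using $\mathbf E\sum u_i\xi_i=0$ and $|\mathbf E\,c\sum\xi_i|\le\sqrt{t\,\mathbf Ec^2}$. ∎

*Proof of Lemma 3.* We follow the gradient descent analysis of [HAK07] and keep its negative term. The steps are at most $1$, so $y(t)\in[0,1]$.

Let $c=\bar z_0(t)$, $a_\tau=(y(\tau)-c)^2$ and $\Sigma=\sum_{\tau<t}a_\tau\ge V_t(y)$. Then
$$R_0(t)=\sum_{\tau<t}2(y(\tau)-c)(y(\tau)-z_0(\tau))-\Sigma .$$
The term $\tau=0$ is at most $2$. For $\tau\ge1$, (3) gives
$$2(y(\tau)-c)(y(\tau)-z_0(\tau)-\delta(\tau))\le\frac{\tau+1}{1+\zeta}(a_\tau-a_{\tau+1})+\frac2{\tau+1}.$$
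Since $a_0=a_1$, the right sides sum to at most $\Sigma/(1+\zeta)+2\ln t$. Also $2(y(\tau)-c)\delta(\tau)\le\frac\zeta4a_\tau+\frac4\zeta\delta(\tau)^2$. The claim follows from $1-\frac1{1+\zeta}\ge\frac\zeta2$. ∎

## B An Update Rule with Exponent Approaching 1/4

*Proof of Lemma 9.* This is the asynchronous contraction argument of [BT97], also used in [FKKS]. The vector $\hat x=x^*+\psi(v-x_0^*)$ has $\hat x_0=v$ and satisfies the equilibrium equations of all $j\ne0$. It therefore lies in $[0,1]^n$.

Cut the rounds from $t_0$ on into blocks of length $n$. Call a block *complete* if every agent meets all her neighbors in it. Blocks are complete independently, with a fixed positive probability. Let $\nu$ count the complete blocks that end before round $t$, and put $Z(t_0,t)=(1-\rho)^\nu$. The moment bound follows.

Suppose that every stored opinion $M_i[j]$ of a neighbor $j\ne0$ is within $B$ of $\hat x_j$, where $B\ge\delta$. Then all opinions expressed by agents $i\ne0$ are within $(1-\rho)B$ of $\hat x_i$. So the bound $B$ persists, and after a complete block it improves to $\max(\delta,(1-\rho)B)$. Start from $B=\max(\delta,1)$. ∎

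*Proof of Lemma 10.* Let $\mu_k=(\Lambda/g)^{\lceil k/2\rceil}$ and $A=\max(1,C_1g^2)$, so that $C_1g^{-k/2}\le A\mu_k/g$. Note that $g\ge\Lambda$. We prove by induction that $a_k\le4A\mu_k$ for even $k$ and $a_k\le A\mu_k$ for odd $k$. This holds for $k=0$.

If $k$ is even, then $g^{-r}\mu_{k-r}\le g^{-\lceil r/2\rceil}\mu_k$. By (10),
$$b_k\le64A\mu_k\Big(\frac4g+\frac2g\Big)+\frac{A\mu_k}g=\frac{385A\mu_k}g .$$
Hence $a_{k+1}\le A\mu_k\Lambda/g=A\mu_{k+1}$.

If $k$ is odd, then $g^{-r}\mu_{k-r}\le\Lambda^{-\lceil r/2\rceil}\mu_k$. The same computation gives $b_k\le385A\mu_k/\Lambda\le A\mu_k$. Hence $a_{k+1}\le4A\mu_k=4A\mu_{k+1}$. ∎
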